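# SHARP CONDITIONS FOR THE LINEAR FACTORIZABILITY OF MULTI-AGENT Q VALUE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Linear Mixing Function (LMF) estimates the action-value of a team by a sum of local Q values. For fully observable tasks, LMF has been claimed to be exact precisely when the task splits into independent sub-tasks. That equivalence is false as stated, and the known valid equivalences let the reward or the critic vary. This paper proves an equivalence for one fixed task, allowing partial observability and approximation error. Let $\varepsilon$ be the worst error of LMF over decentralized policies, and let $\Delta$ be the least one-step error of a splitting into single-agent sub-tasks. Firstly, we prove

$$(1-\gamma)\,\varepsilon\le\Delta\le 94\min\{\sqrt m,n\}\,\varepsilon$$

for $n$ agents with $m$ possible new observations each. Secondly, we show that the left inequality can be an equality and that neither $\sqrt m$ nor $n$ can be improved in order. Finally, we find stationary sub-tasks by linear programming, and we give a generic condition under which the original criterion is exact for overlapping groups.

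## 1 INTRODUCTION

Value decomposition trains a cooperative team through a joint Q value function assembled from one local function per agent. The simplest rule is to add the local functions (Sunehag et al., 2017). This Linear Mixing Function (LMF) lets each agent act alone, but it cannot represent every action-value function.

Theorem 3.3 of *Towards Completely Expressive Capacity of Mixed Multi-Agent Q Value Function* (Anonymous), referred to below as W0, proposes an exact criterion. It asserts that the action-values of a fully observable Multi-agent Markov Decision Process (MMDP) are linearly factorizable if and only if the reward is a sum over groups of agents and each group has self-contained transitions. The necessity claim is false, as the counterexamples to similar conditions in Tang et al. (2022) suggest. The sufficiency claim also fails for Q-learning when groups overlap. Appendix F gives both counterexamples.

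Valid equivalences have been obtained by quantifying over all critics (Dou et al., 2022) or all rewards (Chen & Peng, 2025). They leave two questions open. (1) Which structure is equivalent to exactness of LMF in a task whose reward is given? (2) Does a small representational error force the task to be near that structure?

Section 3 answers both questions for agents who remember their own actions and observations. The criterion of W0 needs two changes. The reward may be shaped by an additive potential, and an agent's transitions need only be self-contained where that agent still has something at stake. Section 4 returns to MMDPs and to overlapping groups.

The contributions are: (1) a necessary and sufficient condition for every finite partially observable task, with no nondegeneracy assumption; (2) a two-sided quantitative form, with matching examples; (3) a polynomial-time test for tasks in which every state can be initial, and a correct form of W0's equivalence for overlapping groups.

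## 2 PRELIMINARY

### 2.1 Dec-POMDP

A task is a Decentralized Partially Observable Markov Decision Process (Dec-POMDP) with $n\ge2$ agents. It has a finite state set $\mathcal S$, finite action sets $\mathcal U_a$ with $|\mathcal U_a|\ge2$, an initial distribution, a transition kernel, a reward $r(s,\boldsymbol u)$ and a discount $\gamma\in(0,1)$. Agent $a$ observes $z_a=O(s,a)$. An MMDP with sub-states is the case in which $O(s,a)$ is the sub-state of agent $a$.

Let $Z_a$ be the set of observations that agent $a$ can receive at times $t\ge1$, and put $m=\max_a|Z_a|$. Initial observations do not count towards $m$.

The central history $h=(s_0,\boldsymbol u_0,\dots,s_t)$ determines each local history $\tau_a=(z_{a,0},u_{a,0},\dots,z_{a,t})$. We consider only *possible* histories, meaning those with positive probability under uniformly random actions. Write

$$x=(h,\boldsymbol u),\qquad x_a=(\tau_a,u_a),$$

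and let $X_t$ be the finite set of pairs $x$ at time $t$. The next central history is $h'$. Agent $a$ next observes $z$ with probability $P_a(z|x)$, and its history then becomes $x_az$.

A policy is a tuple $\pi$ of local policies $\pi_a(u_a|\tau_a)$, with values $\mathcal Q^\pi(x)$ and $V^\pi(h)$. The optimal action-value function of a controller that sees the state is $\mathcal Q^*$. These are the targets of sarsa and Q-learning value iteration, respectively.

### 2.2 Value Decomposition

A function is *additive* if it has the form $\sum_af_a(x_a)$, or $\sum_af_a(\tau_a)$ for a function of $h$. The *representational error* of LMF is

$$\varepsilon=\sup_\pi\ \sup_t\ \min_{q\text{ additive}}\ \max_{x\in X_t}|\mathcal Q^\pi(x)-q(x)|.\tag{1}$$

Every term of $q$ may depend on the whole policy and the whole task. A local history determines $t$, so $\varepsilon=0$ means that every $\mathcal Q^\pi$ is additive.

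## 3 EXPRESSIVE CAPACITY OF LMF IN A FIXED TASK

### 3.1 Decomposable Dec-POMDP: Sub-Tasks, Shaping and Stakes

**Definition 3.1.** A *sub-task* for agent $a$ consists of a bounded reward $r_a(x_a)$ and a sub-probability distribution $p_a(\cdot|x_a)$ on those $z$ for which $x_az$ is possible. The missing probability ends the sub-task. The *stake* $w_a(\tau_a)$ is the optimal value of the sub-task with reward $|r_a|$. It is set to zero on impossible histories.

A *decomposition* consists of one sub-task per agent and a bounded additive potential $\Phi(h)$. Its *error* is the supremum over $x$ of

$$\Big|r(x)+\gamma\mathbb E[\Phi(h')|x]-\Phi(h)-\sum_ar_a(x_a)\Big|+\gamma\sum_a\sum_z\big|P_a(z|x)-p_a(z|x_a)\big|\,w_a(x_az).\tag{2}$$

Let $\Delta$ be the infimum of the errors of all decompositions.

A decomposition has error zero exactly when

1. $P_a(z|x)=p_a(z|x_a)$ whenever $w_a(x_az)>0$;
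2. $r(x)=\sum_ar_a(x_a)+\Phi(h)-\gamma\mathbb E[\Phi(h')|x]$.

If all stakes are positive, every agent has self-contained transitions. The shaping term is then additive, so these are the two conditions of W0.

Let $Q_a^{\pi_a}$ and $Q_a^*$ denote the action-values within sub-task $a$.

**Property 3.2.** *If a decomposition has error $\eta$, then for every policy $\pi$,*

$$\Big\|\mathcal Q^\pi-\Phi-\sum_aQ_a^{\pi_a}\Big\|_\infty\le\frac\eta{1-\gamma},\qquad\Big\|\mathcal Q^*-\Phi-\sum_aQ_a^*\Big\|_\infty\le\frac\eta{1-\gamma}.$$

This is a Bellman residual estimate, proved in Appendix A. The main result is its converse.

**Theorem 3.3.** *Put $\kappa=94\min\{\sqrt m,n\}$. Every task has a decomposition with error at most $\kappa\varepsilon$, and*

$$(1-\gamma)\,\varepsilon\le\Delta\le\kappa\,\varepsilon.\tag{3}$$

*In particular, $\mathcal Q^\pi$ is additive for every policy **if and only if** the task has a decomposition with error zero.*

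Appendix B contains the proof. The factor $\kappa$ does not depend on the discount, the number of states or the number of actions. For bounded $m$ it is also bounded uniformly in the team size, although Eq. 2 adds the transition errors of all agents.

**Theorem 3.4.** *Fix any $\gamma\in(0,1)$.*

1. *There is a two-agent task with $\Delta=(1-\gamma)\varepsilon>0$.*
2. *For every sufficiently large $n$ there are two $n$-agent tasks, one with $m=2n+1$ and one with $m\ge n^2$, such that $0<\min\{\sqrt m,n\}\,\varepsilon\le1000\,\Delta$.*

The tasks are constructed in Appendix C.

### 3.2 Discussions

**Small representational error yields autonomous credit assignment.** Eq. 1 lets each local term depend on the policies of all agents. By Theorem 3.3 and Property 3.2, terms that depend only on their own agent's policy achieve error $\kappa\varepsilon/(1-\gamma)$. Solving the sub-tasks separately loses at most $2\kappa\varepsilon/(1-\gamma)$ against a controller that sees the state. When $\varepsilon=0$, the Q-learning target is therefore additive too.

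**Necessity requires a class of policies with recall.** Take any kernel and any additive $q(s,\boldsymbol u)$. The reward $r=q-\gamma\mathbb E\max_{\boldsymbol u'}q(s',\boldsymbol u')$ gives $\mathcal Q^*=q$, so additivity of $\mathcal Q^*$ alone says nothing about transitions. Additivity for all memoryless local policies is also insufficient (Appendix F). With recall, an agent can combine its past action with an observation influenced by a teammate. This turns the influence into a non-additive term.

**Related works.** That independent dynamics lead to factored values is classical (Becker et al., 2004; Nair et al., 2005). Potential shaping is due to Ng et al. (1999). The stake is a relative of the *range* of a state in Weisz et al. (2023). Those authors also probe a kernel by switching between good and bad choices at successor states, an idea used in Appendix B. Appendix G compares the closest results.

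## 4 STATIONARY SUB-TASKS AND OVERLAPPING GROUPS

### 4.1 Decomposing by Linear Programming

Suppose every state is a possible initial state, as is implicit in W0. Call a decomposition *stationary* if $p_a$, $r_a$ and the terms of $\Phi$ depend on $\tau_a$ only through the latest observation.

Consider the variables $\Phi_a(z)$, $w_a(z)$, $r_a(z,u)$, $\nu_a(z,u)\in\mathbb R^{Z_a}$ and $\eta$. Put $\Phi(s)=\sum_a\Phi_a(O(s,a))$, and minimize $\eta$ subject to

$$|r_a(z,u)|+\|\nu_a(z,u)\|_1\le w_a(z),\tag{4}$$

$$\Big|r(x)+\gamma\mathbb E[\Phi(s')|x]-\Phi(s)-\sum_ar_a(x_a)\Big|+\sum_a\big\|\gamma P_a(\cdot|x)w_a(\cdot)-\nu_a(x_a)\big\|_1\le\eta\tag{5}$$

for all $a,z,u$ and all $x=(s,\boldsymbol u)\in X_0$. This is a linear program whose size is polynomial in that of the transition table. Let $\eta^*$ be its value.

**Theorem 4.1.** *We have $\eta^*\le\kappa\varepsilon$, and an optimal solution yields a stationary decomposition with error at most $3\eta^*$. Hence*

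$$(1-\gamma)\varepsilon/3\le\eta^*\le\kappa\varepsilon.$$

*If $\mathcal S=\prod_a\mathcal S_a$ and $O(s,a)=s_a$, then $\kappa$ may be replaced by $238\lceil\log_2n\rceil$.*

The proof is in Appendix D. For such tasks with rational tables, exactness of LMF for all history-dependent policies is thus decidable in polynomial time.

### 4.2 Overlapping Groups

Let $\mathcal G$ be a family of nonempty groups of agents, none contained in another. Write $x_G=(x_a)_{a\in G}$, and similarly $\tau_G$ and $z_G$. A function is *$\mathcal G$-factorizable* if it equals $\sum_Gf_G(x_G)$. For joint actions $v,v'$, put

$$D_G^{v,v'}f(h)=\sum_{B\subseteq G}(-1)^{|B|}f\big(h,(v'_B,v_{\setminus B})\big).$$

**Definition 4.2.** The task is *$\mathcal G$-decomposable* if $r$ is $\mathcal G$-factorizable and, for each $G\in\mathcal G$, the law of the next $z_G$ depends on $x$ only through $x_G$. It is *active* if, for each $G$ and each $h$ at a time $t\ge1$, some $\pi,v,v'$ satisfy $D_G^{v,v'}\mathcal Q^\pi(h)\ne0$.

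When every state can be initial, $\mathcal G$-decomposability is Definition 3.1 of W0 with sub-states $z_G$.

**Theorem 4.3.** *In an active task, every $\mathcal Q^\pi$ is $\mathcal G$-factorizable **if and only if** the task is $\mathcal G$-decomposable.*

*Activity is generic in the following sense. Label two actions of each agent $0$ and $1$. Adding $\lambda\sum_G\mathbb I(u_a=1\ \forall a\in G)$ to the reward makes any task active for all but finitely many $\lambda$.*

The proof is in Appendix E.

## 5 CONCLUSIONS

This paper establishes three facts about a fixed task. (1) LMF is exact for all decentralized policies precisely when the task decomposes up to shaping and up to transitions with zero stake. (2) The equivalence is stable, and its dependence on $m$ alone or on $n$ alone is optimal in order. (3) The criterion of W0 is exact for active tasks once policies have recall.

The result for overlapping groups is only exact and assumes activity. We have not shown that the logarithm in Theorem 4.1 is needed, or that $\min\{\sqrt m,n\}$ is optimal between the two regimes of Theorem 3.4.

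## REFERENCES

Anonymous. Towards completely expressive capacity of mixed multi-agent Q value function. Manuscript under double-blind review.

R. Becker, S. Zilberstein, V. Lesser, and C. V. Goldman. Solving transition independent decentralized Markov decision processes. *Journal of Artificial Intelligence Research*, 22:423–455, 2004.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Chen and T. Peng. Multi-agent Markov entanglement. arXiv:2506.02385, 2025.

Z. Dou, J. G. Kuba, and Y. Yang. Understanding value decomposition algorithms in deep cooperative multi-agent reinforcement learning. arXiv:2202.04868, 2022.

R. Nair, P. Varakantham, M. Tambe, and M. Yokoo. Networked distributed POMDPs: A synthesis of distributed constraint optimization and POMDPs. In *AAAI*, 2005.

A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*, 1999.

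L. Pyber, V. Rödl, and E. Szemerédi. Dense graphs without 3-regular subgraphs. *Journal of Combinatorial Theory, Series B*, 63:41–54, 1995.

P. Sunehag et al. Value-decomposition networks for cooperative multi-agent learning. arXiv:1706.05296, 2017.

S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58:197–208, 1976.

S. Tang, M. Makar, M. W. Sjoding, F. Doshi-Velez, and J. Wiens. Leveraging factored action spaces for efficient offline reinforcement learning in healthcare. In *NeurIPS*, 2022.

G. Weisz, A. György, and Cs. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. arXiv:2310.07811, 2023.

## A PROOF OF PROPERTY 3.2

*Proof.* Put $\hat Q=\Phi+\sum_aQ_a^{\pi_a}$. Its average over the actions of $\pi$ is $\hat V=\Phi+\sum_aV_a^{\pi_a}$. By the Bellman equations of the sub-tasks,

$$\begin{aligned}r(x)+\gamma\mathbb E[\hat V(h')|x]-\hat Q(x)={}&r(x)+\gamma\mathbb E[\Phi(h')|x]-\Phi(h)-\sum_ar_a(x_a)\\&+\gamma\sum_{a,z}\big(P_a(z|x)-p_a(z|x_a)\big)V_a^{\pi_a}(x_az).\end{aligned}$$

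Since $|V_a^{\pi_a}|\le w_a$, this residual is at most $\eta$ in absolute value. The Bellman operator is a $\gamma$-contraction on bounded functions, which gives the first bound.

For $\hat Q=\Phi+\sum_aQ_a^*$ we have $\max_{\boldsymbol u}\hat Q=\Phi+\sum_aV_a^*$. The same calculation with the optimality operator gives the second bound. □

## B PROOF OF THEOREM 3.3

### B.1 Proof of Sufficiency

The approximation in Property 3.2 is additive. Hence $(1-\gamma)\varepsilon\le\eta$ for every decomposition with error $\eta$. □

### B.2 Proof of Necessity

For each action $u_a$, fix a different action $\bar u_a$. A *sign rule* $\beta$ at time $t$ assigns a sign $\beta_a(x_a)\in\{\pm1\}$ to every local pair of every agent. Write $\beta(x)=(\beta_a(x_a))_a$.

The first lemma merges separate approximations, one for each rule, into a single approximation. Its loss does not depend on $n$.

**Lemma B.1.** *Let $F:X_t\times\{\pm1\}^n\to\mathbb R$. Suppose that for every sign rule $\beta$ there is an additive $q^\beta$ with $|F(x,\beta(x))-q^\beta(x)|\le\varepsilon$ for all $x$. Then there are functions $\alpha_a,c_a$ such that, for all $x$ and $b$,*

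$$\Big|F(x,b)-\sum_a\big(\alpha_a(x_a)+b_ac_a(x_a)\big)\Big|\le7\varepsilon.$$

*Proof.* Choose $\beta$ uniformly at random, and fix $x=(h,\boldsymbol u)$ and $b$. Put

$$e_a=\beta_a(\tau_a,\bar u_a),\qquad A=\{a:\beta_a(\tau_a,u_a)=b_a\}.$$

The set $A$ is a uniform subset of $[n]$ and is independent of $e$. For $B\subseteq[n]$, let $\boldsymbol u^B=(u_B,\bar u_{\setminus B})$ and

$$\varphi(B)=F\big((h,\boldsymbol u^B),(b_B,e_{\setminus B})\big).$$

For fixed $e$, all these arguments agree with a single sign rule, because $u_a\ne\bar u_a$. So $\varphi$ is within $\varepsilon$ of an affine function of the indicator vector of $B$. The value of an affine function at $[n]$ is twice its mean minus its value at $\emptyset$. Therefore

$$\big|F(x,b)-\mathbb E[2\varphi(A)-\varphi(\emptyset)\mid e]\big|\le4\varepsilon.$$

The arguments of $\varphi(A)$ and $\varphi(\emptyset)$ agree with $\beta$ itself. Replacing these two values by those of $q^\beta$ costs at most $3\varepsilon$. Thus $F(x,b)$ is within $7\varepsilon$ of

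$$\sum_a\mathbb E_\beta\big[2q_a^\beta(\tau_a,u_a^A)-q_a^\beta(\tau_a,\bar u_a)\big].$$

The $a$-th summand depends only on $(\tau_a,u_a,b_a)$, so it has the form $\alpha_a(x_a)+b_ac_a(x_a)$. □

A *plan* at $\tau_a$ is a deterministic local policy on $\tau_a$ and its extensions. A *frame* at time $t$ consists of two plans $\sigma_a^\pm(\tau_a)$ and a number $w_a(\tau_a)\ge0$ for each local history at that time, together with an additive $\Phi$. These must satisfy

$$\Big|V\big(h;(\sigma_a^{b_a}(\tau_a))_a\big)-\Phi(h)-\sum_ab_aw_a(\tau_a)\Big|\le7\varepsilon\tag{6}$$

for all $h$ and all $b\in\{\pm1\}^n$. Here $V$ is the true value of following the indicated plans from $h$. Using Eq. 6 with all signs $+$ and with all signs $-$ gives

$$|\Phi|,\ w_a\le\|r\|_\infty/(1-\gamma)+7\varepsilon.\tag{7}$$

A frame exists at every time. Let both plans repeat a fixed action, take $w_a=0$, and obtain $\Phi$ from Eq. 1.

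**Lemma B.2.** *Given a frame at time $t+1$, there are a frame at time $t$, local rewards $r_a$ and sub-probabilities $p_a$ such that*

$$|r_a(x_a)|+\gamma\sum_zp_a(z|x_a)w_a(x_az)\le w_a(\tau_a),\tag{8}$$

*and expression (2), formed with the $\Phi$ and $w_a$ of the two frames, is at most $\kappa\varepsilon$ on $X_t$.*

*Proof.* **Step 1: testing the transitions.** Define $R(x)\in\mathbb R$ and the nonnegative vectors $\mu_a(x)\in\mathbb R^{Z_a}$ by

$$R(x)=r(x)+\gamma\mathbb E[\Phi(h')|x],\qquad\mu_a(x)_z=\gamma P_a(z|x)w_a(x_az).$$

Fix $\xi=(\xi_a)_a$ with $\xi_a\in\{\pm1\}^{Z_a}$. Let $F^\xi(x,b)$ be the true action-value at $x$ when each agent $a$, on next observing $z$, follows the plan $\sigma_a^{b_a\xi_a(z)}(x_az)$.

Each agent remembers $x_a$. Hence, for each sign rule $\beta$, a single decentralized policy has action-value $F^\xi(x,\beta(x))$ on all of $X_t$. Lemma B.1 therefore applies to $F^\xi$ and supplies functions $\alpha_a^\xi,c_a^\xi$.

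By Eq. 6, $F^\xi(x,b)$ is also within $7\varepsilon$ of $R(x)+\sum_ab_a\langle\xi_a,\mu_a(x)\rangle$. Subtracting the two approximations and maximizing the absolute difference over $b$ gives

$$\Big|R(x)-\sum_a\alpha_a^\xi(x_a)\Big|+\sum_a\big|\langle\xi_a,\mu_a(x)\rangle-c_a^\xi(x_a)\big|\le14\varepsilon.\tag{9}$$

Apply this at $x$ and at $y$, taking $\xi_a$ to be a sign vector of $\mu_a(x)-\mu_a(y)$. For all $x,y\in X_t$ we obtain

$$\sum_{a:\,x_a=y_a}\|\mu_a(x)-\mu_a(y)\|_1\le28\varepsilon.\tag{10}$$

**Step 2: choosing local kernels.** For uniformly random $\xi$, let

$$\delta_a(x)=\mathbb E_\xi\big|\langle\xi_a,\mu_a(x)\rangle-c_a^\xi(x_a)\big|.$$

Eq. 9 gives $\sum_a\delta_a(x)\le14\varepsilon$. For each $a$ and $x_a$, choose a representative $\hat x\in X_t$ that minimizes $\delta_a$ among the pairs whose $a$-th component is $x_a$. Put $\hat P_a(\cdot|x_a)=P_a(\cdot|\hat x)$ and $\hat\mu_a(x_a)=\mu_a(\hat x)$. The triangle inequality gives

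$$\mathbb E_\xi|\langle\xi_a,\mu_a(x)-\hat\mu_a(x_a)\rangle|\le2\delta_a(x).$$

Khintchine's inequality (Szarek, 1976) states that $\mathbb E|\langle\xi_a,v\rangle|\ge\|v\|_2/\sqrt2$, and this is at least $\|v\|_1/\sqrt{2m}$. Also, Eq. 10 bounds each $\|\mu_a(x)-\hat\mu_a(x_a)\|_1$ by $28\varepsilon$. Consequently

$$\Lambda:=\max_{x\in X_t}\sum_a\|\mu_a(x)-\hat\mu_a(x_a)\|_1\le28\min\{\sqrt{2m},n\}\,\varepsilon.\tag{11}$$

**Step 3: the new frame.** Now take every entry of $\xi$ to be $+1$ and drop the superscript. Define $\Phi_a$ and $w_a$ at time $t$ by

$$\begin{aligned}\Phi_a(\tau_a)+w_a(\tau_a)&=\max_{u_a,b_a}\big(\alpha_a(x_a)+b_ac_a(x_a)\big),\\\Phi_a(\tau_a)-w_a(\tau_a)&=\min_{u_a,b_a}\big(\alpha_a(x_a)+b_ac_a(x_a)\big).\end{aligned}$$

Let $\sigma_a^+(\tau_a)$ take a maximizing pair $(u_a,b_a)$, play $u_a$, and continue with $\sigma_a^{b_a}(x_az)$. Define $\sigma_a^-(\tau_a)$ from a minimizing pair. With $\Phi=\sum_a\Phi_a$, Eq. 6 at time $t$ is a case of the conclusion of Lemma B.1. The error is again $7\varepsilon$ because that lemma was applied to true values, so nothing accumulates over time.

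**Step 4: the sub-tasks.** Put $r_a(x_a)=\alpha_a(x_a)-\Phi_a(\tau_a)$. Step 3 gives $|r_a|+|c_a|\le w_a$. Let

$$p_a=\omega_a\hat P_a,\qquad\omega_a=\min\{1,|c_a|/\|\hat\mu_a\|_1\},$$

with $\omega_a=1$ if $\hat\mu_a=0$. Then $\gamma\sum_zp_a(z|x_a)w_a(x_az)=\omega_a\|\hat\mu_a\|_1\le|c_a|$, which proves Eq. 8.

The transition term of agent $a$ in (2) equals $\|\mu_a-\omega_a\hat\mu_a\|_1$, and

$$\|\mu_a-\omega_a\hat\mu_a\|_1\le\|\mu_a-\hat\mu_a\|_1+\big(\|\hat\mu_a\|_1-|c_a|\big)^+\le2\|\mu_a-\hat\mu_a\|_1+\big|\|\mu_a\|_1-c_a\big|.$$

The reward term equals $|R-\sum_a\alpha_a|$. Since $\langle\mathbf 1,\mu_a\rangle=\|\mu_a\|_1$, Eq. 9 bounds the whole of (2) by

$$14\varepsilon+2\Lambda.\tag{12}$$

By Eq. 11 and $14+56\sqrt2<94$, this is at most $\kappa\varepsilon$. □

*Proof of necessity.* Start from a frame at time $T$ and apply Lemma B.2 down to time $0$. By Eqs. 7 and 8, the values of $\Phi,w_a,r_a,p_a$ are bounded uniformly in $t$ and $T$. A diagonal subsequence therefore converges pointwise as $T\to\infty$.

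At each time the additive functions form a finite-dimensional subspace, so the limit $\Phi$ is additive. Eq. 8 and the bound on (2) pass to the limit.

Since $w_a\ge0$, Eq. 8 shows by induction that $w_a$ dominates every finite-horizon optimal value for the reward $|r_a|$. It therefore dominates the stake. Replacing $w_a$ by the stake can only decrease (2), so the decomposition has error at most $\kappa\varepsilon$. □

## C PROOF OF THEOREM 3.4

### C.1 Equality on the Left

Two agents observe independent uniform signs $s_1,s_2$ that never change, and $r=s_1s_2$. Every $\mathcal Q^\pi$ equals $s_1s_2/(1-\gamma)$. This function is orthogonal to all additive functions, so $\varepsilon=1/(1-\gamma)$. Taking $r_a=0$ and $\Phi=0$ gives error $1$. By Eq. 3, $\Delta=1$.

### C.2 A Random Information Structure

The construction uses random partitions at many scales, in the spirit of Pyber et al. (1995).

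Take positive integers $N\ge2^n$, $d$, $k$ and $K_1,\dots,K_n$ with $K_{a+1}\le K_a/2$, and real numbers $M_a>1$. For $\ell\in[N]$, call agent $a$ *coarse* if $K_a\le\ell$, *fine* if $\ell\le K_a/M_a$, and *middle* otherwise. Let $\zeta_\ell$ be the largest of the numbers $1/M_a$ for coarse $a$ and $\ell/K_a$ for fine $a$. We require:

- (i) for every $\ell$, at most $k$ agents are middle and $\zeta_\ell^k\le2^{-n-8}\ell/N$;
- (ii) $k^2d\ge2n\ln(32N)$;
- (iii) $4ndK_1e^{-N/(24K_1)}\le1/2$.

Two choices satisfy these requirements for large $n$.

**Choice 1.** Let $N=4^n$, $K_a=2^{n-a}$, $M_a=2^{\sqrt n}$, $d=n$ and $k=\lceil4\sqrt n\rceil$. At most $\lceil\sqrt n\rceil$ agents are middle, and $\zeta_\ell^k\le2^{-4n}$. This gives (i). Requirement (ii) follows from $k^2\ge16n$, and (iii) from $N/K_1=2^{n+1}$.

**Choice 2.** Let $M_a=2^{n2^a}$, $N=M_n$, $K_a=N/M_a$, $d=\lceil n\ln(32N)\rceil$ and $k=3$. A middle agent satisfies $M_a<N/\ell<M_a^2$. These intervals are disjoint, so there is at most one such agent. Moreover $\zeta_\ell\le\min\{\sqrt{\ell/N},4^{-n}\}$, so $\zeta_\ell^3\le4^{-n}\ell/N$. This gives (i). Requirement (ii) is immediate, and (iii) holds because $N/K_1=4^n$ while $\ln N\le n2^n$.

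We use four standard facts. The first three can be found in Boucheron et al. (2013).

- A binomial variable with mean $\mu$ deviates from it by more than $\mu/2$ with probability at most $2e^{-\mu/12}$.
- The expected maximum of $M$ Rademacher sums, each of variance at most $\sigma^2$, is at most $\sigma\sqrt{2\ln M}$.
- If each of $L$ independent inputs can change a function by at most $c$, then the function exceeds its mean by $y$ with probability at most $e^{-2y^2/(Lc^2)}$.
- For finitely many continuous convex functions $C_i$ on a compact convex set, $\min_f\max_iC_i(f)=\max_\lambda\min_f\sum_i\lambda_iC_i(f)$, where $\lambda$ ranges over probability vectors.

**Lemma C.1.** *Under (i)–(iii), there are cells $v_a(i)\in[K_a]$ and vectors $\theta_a(i)\in\{\pm1\}^d$, for $i\in[N]$, with the following properties.*

*(a) Every cell of every agent $a$ is nonempty. For each $j\in[d]$, each sign of $\theta_a(i)_j$ occurs on at least a quarter of the cell.*

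*(b) For all maps $g_a:[K_a]\to[-1,1]^d$, there are maps $f_a:[K_a]\to[-1,1]$ such that*

$$\max_i\sum_a|Y_a(i)-f_a(v_a(i))|\le11k,\qquad\text{where }Y_a(i)=\tfrac1d\langle g_a(v_a(i)),\theta_a(i)\rangle.$$

*Proof.* Choose all cells and signs independently and uniformly. The number of $i$ with a prescribed cell and a prescribed $j$-th sign is binomial with mean $N/(2K_a)$. By (iii), all these counts are within half of their means with probability at least $1/2$. This implies (a).

*Few hits.* Fix $I\subseteq[N]$ of size $\ell$. For each coarse $a$, fix $T_a\subseteq[K_a]$ with $|T_a|\le K_a/M_a$. Reveal the cells of the elements of $I$ one at a time. Call $(a,i)$ a *hit* if $a$ is coarse and $v_a(i)\in T_a$, or if $a$ is fine and $v_a(i)$ repeats a cell already revealed for $a$. The number of hits does not depend on the order.

Each pair is a hit with conditional probability at most $\zeta_\ell$. So there are $k\ell$ or more hits with probability at most $2^{n\ell}\zeta_\ell^{k\ell}$. There are at most $(eN/\ell)^\ell$ choices of $I$. There are at most $4^\ell$ choices of the sets $T_a$, because the coarse $K_a$ sum to at most $2\ell$. By (i), every choice has at most $k\ell$ hits, except with probability at most $\sum_{\ell\ge1}(4e/256)^\ell<1/20$.

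*Small correlations.* Condition on the cells, fix $I$ of size $\ell$, and put

$$S_I=\sum_{a\text{ coarse}}\max_{g_a}\sum_{i\in I}|Y_a(i)|.$$

By convexity, the $a$-th term is a maximum of $2^{K_ad+\ell}$ Rademacher sums of variance $\ell/d$. Requirement (ii) and $N\ge2^n$ give $n/\sqrt d\le k$. Hence

$$\mathbb ES_I\le1.2\sum_{a\text{ coarse}}\Big(\sqrt{\ell K_a}+\frac\ell{\sqrt d}\Big)\le(4.2+1.2k)\ell\le6k\ell.$$

Each of at most $\ell nd$ signs changes $S_I$ by at most $2/d$. Therefore

$$\Pr(S_I>7k\ell)\le e^{-k^2\ell d/(2n)}\le(32N)^{-\ell}.$$

The sum of these probabilities over all $I$ is at most $1/31$.

The three failure probabilities sum to less than one. Fix an outcome in which no failure occurs.

*Proof of (b).* By the minimax identity, it suffices to bound the average cost under an arbitrary distribution $\lambda$ on $[N]$. Relabel so that $\lambda_1\ge\lambda_2\ge\cdots$.

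Call a cell of agent $a$ *owned* if its least element $i$ satisfies $i\le K_a/M_a$. Set $f_a=Y_a(i)$ on such a cell, and $f_a=0$ on all other cells. The set $T_a$ of owned cells has size at most $K_a/M_a$.

Consider the total cost of $I=[\ell]$. A coarse pair $(a,i)$ costs at most $|Y_a(i)|$, plus $1$ if it is a hit. For a fine agent, every cell meeting $I$ is owned, so only repeats have a cost, and each costs at most $2$. A middle pair costs at most $2$. The total is at most $7k\ell+2k\ell+2k\ell=11k\ell$.

Finally, $\lambda$ is a mixture of the uniform distributions on the sets $[\ell]$, and $f$ does not depend on $\ell$. The average cost under $\lambda$ is thus at most $11k$. □

### C.3 The Tasks

Actions are $\pm1$. The initial state is a uniform $i\in[N]$. Agent $a$ observes $v_a(i)$, and the reward at time $0$ is zero.

With probability $\gamma$, the task moves to an absorbing state in which everyone observes $\bot$. Otherwise it moves to $(i,j)$ for a uniform $j\in[d]$, where agent $a$ observes $(j,\theta_a(i)_j)$, and then to the absorbing state. From time $1$ on, the reward is $\sum_au_a$. Thus $m=2d+1$.

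**The representational error is at most $22\gamma k$.** From time $1$ on, all future observations are $\bot$, so every $\mathcal Q^\pi$ is additive. At time $1$ we have $V^\pi=\sum_aW_a(\tau_a)$ with $|W_a|\le1/(1-\gamma)$. Define

$$g_a(x_a)_j=\tfrac{1-\gamma}2\big[W_a(x_a(j,+))-W_a(x_a(j,-))\big]\in[-1,1].$$

At time $0$, $\mathcal Q^\pi$ is an additive function plus $\frac\gamma d\sum_a\langle g_a(x_a),\theta_a(i)\rangle$. Apply Lemma C.1(b) once to the maps $g_a(\cdot,+1)$ and once to the maps $g_a(\cdot,-1)$. Adding the two bounds gives $\varepsilon\le22\gamma k$.

**Every decomposition has error $\eta\ge\gamma n/5$.** Apply Property 3.2 to the policies that always play $+1$ and always play $-1$. Their values from time $1$ are $\pm n/(1-\gamma)$, so every history at time $1$ satisfies

$$(1-\gamma)\sum_aw_a(\tau_a)\ge n-\eta.\tag{13}$$

Fix the first joint action, a cell of agent $a$, and $z\ne\bot$. By Lemma C.1(a), $P_a(z|x)$ takes each of the values $0$ and $(1-\gamma)/d$ on at least a quarter of the cell. Both $p_a(z|x_a)$ and $w_a(x_az)$ are constant on the cell. The cell average of $|P_a-p_a|$ is therefore at least $(1-\gamma)/(4d)$, which is at least a quarter of the cell average of $P_a$.

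Averaging (2) over $i$ and using Eq. 13 gives

$$\eta\ge\frac\gamma4\,\mathbb E_i\sum_a\sum_{z\ne\bot}P_a(z|x)w_a(x_az)\ge\frac\gamma4(n-\eta).$$

Hence $\Delta\ge\gamma n/5$, and $\varepsilon>0$ by Eq. 3.

In Choice 1, $m=2n+1\le3n$ and $k\le5\sqrt n$, so $\sqrt m\,\varepsilon\le191\gamma n\le1000\Delta$. In Choice 2, $m\ge n^2$ and $n\varepsilon\le66\gamma n\le330\Delta$. □

## D PROOF OF THEOREM 4.1

*Proof.* **The value of the program.** A frame at time $0$ gives a frame at time $1$ if each agent discards its first observation and action. This uses the Markov property and the fact that every state can be initial. Lemma B.2 then returns a new frame at time $0$.

Iterating produces frames $(\Phi^j,w^j)$ and local data $(r^{j+1},p^{j+1})$ for $j\ge0$. Put $\nu_a^{j+1}(x_a)_z=\gamma p_a^{j+1}(z|x_a)w_a^j(z)$. Eqs. 4 and 5 hold with $\eta=\kappa\varepsilon$ when the next-state terms use frame $j$ and the current-state terms use frame $j+1$.

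These constraints are jointly convex, so we may average them over $0\le j<J$. By Eq. 7, all quantities are bounded, and the averages of frames $j$ and $j+1$ differ by $O(1/J)$. A subsequential limit is feasible, so $\eta^*\le\kappa\varepsilon$.

**Rounding.** Take an optimal solution and put $\mu_a(x)=\gamma P_a(\cdot|x)w_a(\cdot)$. For each $x_a$, choose a pair $\hat x$ with that component which minimizes $\|\mu_a(\hat x)-\nu_a(x_a)\|_1$. Write $\hat\mu_a=\mu_a(\hat x)$. Set $p_a=\omega_aP_a(\cdot|\hat x)$ with $\omega_a=\min\{1,\|\nu_a\|_1/\|\hat\mu_a\|_1\}$, taking $\omega_a=1$ if $\hat\mu_a=0$.

Eq. 4 implies Eq. 8, so $w_a$ dominates the stake. Moreover,

$$\|\mu_a-\omega_a\hat\mu_a\|_1\le\|\mu_a-\nu_a\|_1+\|\nu_a-\hat\mu_a\|_1+\big(\|\hat\mu_a\|_1-\|\nu_a\|_1\big)^+\le3\|\mu_a-\nu_a\|_1.$$

The error of this stationary decomposition is therefore at most $3\eta^*$.

**Product state spaces.** Here $X_0$ is the product of the sets of local pairs. Let $L=\lceil\log_2n\rceil$. Bound (12) holds for any choice of representatives, so it suffices to achieve $\Lambda\le112L\varepsilon$ in Step 2 of Lemma B.2.

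Give the agents distinct $L$-bit names. Let $B_j(a)$ be the block of agents that share their first $j$ bits with $a$. Fix a distribution $\lambda$ on $X_0$, and let $\lambda_j$ be the product of its marginals on the blocks of level $j$. Put

$$\mu_a^j=\mathbb E_{\lambda_j}[\mu_a\mid x_{B_j(a)}].$$

Then $\mu_a^0=\mu_a$, and $\mu_a^L$ depends only on $x_a$.

Let $A$ be the set of agents whose bit $j+1$ has a prescribed value. Draw $x,y$ independently from $\lambda_j$. The pair $x'=(x_A,y_{\setminus A})$ has law $\lambda_{j+1}$, and for $a\in A$,

$$\mathbb E[\mu_a(x)-\mu_a(x')\mid x_{B_j(a)}]=\mu_a^j-\mu_a^{j+1}.$$

Jensen's inequality and Eq. 10 give $\sum_{a\in A}\mathbb E_\lambda\|\mu_a^j-\mu_a^{j+1}\|_1\le28\varepsilon$. Summing over both bit values and all $j$ yields

$$\mathbb E_\lambda\sum_a\|\mu_a-\mu_a^L\|_1\le56L\varepsilon.$$

By the minimax identity, there are local vectors $\nu_a(x_a)$ with $\sum_a\|\mu_a(x)-\nu_a(x_a)\|_1\le56L\varepsilon$ for every $x$. Choose each representative so that $\hat\mu_a(x_a)$ is nearest to $\nu_a(x_a)$. This at most doubles the bound, as required. □

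## E PROOF OF THEOREM 4.3

### E.1 Proof of Sufficiency

Averaging $f_G(x_G)$ over the actions of a decentralized policy gives a function of $\tau_G$. If the transitions of $G$ are self-contained, its conditional expectation one step earlier is a function of the earlier $x_G$. Policy evaluation thus preserves $\mathcal G$-factorizability.

Every finite-horizon truncation of $\mathcal Q^\pi$ is therefore $\mathcal G$-factorizable. So is the limit, because the $\mathcal G$-factorizable functions on each $X_t$ form a closed subspace. □

### E.2 Proof of Necessity

Every group other than $G$ omits some agent of $G$, so $D_G^{v,v'}$ annihilates its term. Consequently, if $f$ is $\mathcal G$-factorizable, then

$$D_G^{v,v'}f(h)\text{ depends only on }\tau_G,\ v_G\text{ and }v'_G.\tag{14}$$

Fix $G$, a tuple $x_G$ at time $t$, and observations $z_G$. If no possible history has $\tau'_G=x_Gz_G$, then $z_G$ has probability zero after every pair that extends $x_G$.

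Otherwise, activity supplies $\pi,v,v'$ with $D_G^{v,v'}\mathcal Q^\pi(h')=c\ne0$ at one history $h'$ with this $\tau'_G$. By Eq. 14, the value is $c$ at all such histories.

For $B\subseteq G$, let $\pi^B$ agree with $\pi$ except at time $t+1$. At that time, an agent $a\in B$ whose history is $x_az_a$ plays $v'_a$. In every other case, agent $a$ plays $v_a$. For $y\in X_t$,

$$\psi(y):=\sum_{B\subseteq G}(-1)^{|B|}\mathcal Q^{\pi^B}(y)=\gamma c\,\mathbb I(y_G=x_G)\Pr(z_G|y).$$

Indeed, the immediate rewards cancel. The continuation values also cancel whenever some $a\in G$ has a history other than $x_az_a$, because that agent's action does not depend on $B$.

The function $\psi$ is $\mathcal G$-factorizable. If $y=(h,\boldsymbol u)$ and $y_G=x_G$, then $D_G^{\boldsymbol u,\bar{\boldsymbol u}}\psi(h)=\psi(y)$, since the indicator vanishes in all other terms. By Eq. 14, $\Pr(z_G|y)$ is the same for all such $y$.

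Thus all group transitions are self-contained. By the argument of E.1, $r=\mathcal Q^\pi-\gamma\mathbb E[V^\pi(h')|x]$ is then $\mathcal G$-factorizable. □

### E.3 Proof of Genericity

Let $\pi$ always play $0$, and take $v=\mathbf 0$ and $v'=\mathbf 1$. The added reward leaves $V^\pi$ unchanged and adds $(-1)^{|G|}\lambda$ to $D_G^{v,v'}\mathcal Q^\pi(h)$. This quantity depends on $h$ only through the current state. Hence at most $|\mathcal G||\mathcal S|$ values of $\lambda$ make it vanish somewhere. □

## F EXAMPLES OF FACTORIZABLE & NON-FACTORIZABLE ACTION-VALUES

All sub-states and actions below are signs. Agent $a$ observes $s_a$, and every state can be initial.

**Necessity in W0 fails.** Let $s'=(u_1u_2,s_2)$ and $r=s_1-\gamma u_1u_2$. Then $\mathcal Q^\pi=\mathcal Q^*=s_1$ for every policy, although both conditions of W0 fail. Our Definition 3.1 covers this task with $\Phi=s_1$ and $r_a=0$.

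**Sufficiency in W0 fails for Q-learning.** Take three agents with constant sub-states, the groups $\{1,2\}$ and $\{2,3\}$, and $r=u_2(s_1+s_3)$. The task is $\mathcal G$-decomposable. However,

$$\mathcal Q^*=r+\frac\gamma{1-\gamma}(1+s_1s_3),$$

which is not $\mathcal G$-factorizable. Theorem 4.3 therefore cannot be extended to $\mathcal Q^*$.

**Memoryless policies miss the coupling.** Let $s'=(u_2,u_1)$ and $r=u_1+u_2$. Policy evaluation preserves additivity for all policies $\pi_a(u_a|s_a)$. Now let agent 1 play $u_{1,0}s_{1,1}$ at time $1$, and let all other later actions be $+1$. The action-value at time $0$ is $u_1+u_2+\gamma u_1u_2$ plus a constant, so $\varepsilon\ge\gamma$.

## G RELATED WORKS

Dou et al. (2022), referred to as W1, prove that the reward and kernel are additive exactly when the Bellman operator makes every critic additive at every discount. Chen & Peng (2025), referred to as W2, fix a policy and let the local rewards vary. They prove that the values decompose exactly when the induced transition matrix is an affine combination of product kernels. They also bound the error by the distance from that class. Theorem 3.3 differs from both in three ways:

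1. It fixes the reward and the discount, and it constrains only the values of actual policies. W2 observes that its own condition is not necessary for a fixed reward.
2. It makes no assumption about how the local terms are chosen. W2 requires each term to depend only on its own agent's reward.
3. It bounds the representational error from both sides, under partial observability.

Theorem 3.3 does not subsume W2, which applies to a single, possibly centralized, policy.

Weisz et al. (2023), referred to as W3, also fix the reward and vary the policy. They show that an MDP in which all action-value functions are linear in given features becomes a linear MDP once low-range states are skipped. The differences are:

1. W3 assumes realizability for every policy of the central state. Even independent sub-tasks generally violate this for additive features. Theorem 3.3 uses decentralized policies only.
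2. The error bound in the realizability lemma of W3 grows with the feature dimension, which here would be the number of local history-action pairs. The factor $\kappa$ does not depend on that number.
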